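# Growing Size Bounds in User-Feedback Dialogues: a Halting Threshold for Hypothesis Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dialogue protocols of Motoura, Hoshino, Hosomi and Sadamasa, a user steers an abductive reasoner towards a target hypothesis graph by accepting and rejecting subgraphs. Termination is obtained by requiring, in every turn, feedback on a subgraph whose number of vertices is at most a fixed constant. This article determines how fast that bound may grow with the turn number $i$.

Let $\varphi(i)$ be the least $n$ for which there are at least $i$ non-isomorphic hypothesis graphs with at most $n$ vertices. We assume that every first-order predicate has an argument and that some hypothesis graph has an edge of arity at least two. The observations and the class of structures are otherwise arbitrary. For a user who gives feedback within the bound whenever this is possible, we prove:

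(i) under the bound $\varphi(i)$, every dialogue towards finitely many targets terminates;

(ii) under the bound $\varphi(i)+2$, some dialogue towards a single target is infinite;

(iii) under the bound $\varphi(i)+1$, either outcome can occur, depending on the setting.

The main step is the construction of an infinite antichain which, for every large $n$, has more members with $n+2$ vertices than there are hypothesis graphs with at most $n$ vertices. For finite domains we also compute $\varphi$ asymptotically.

## 1. Introduction

*Weighted abduction* [2] explains observations by means of a *hypothesis graph*, whose vertices are literals and whose edges record how they are related. The graph that a reasoner ranks first may differ from the one its user wants. Motoura et al. [1] therefore introduced *user-feedback dialogues*. In each turn the reasoner presents hypothesis graphs and the user accepts or rejects some of their subgraphs. All later graphs must respect this feedback.

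Such a dialogue need not end, even if the user answers truthfully with a fixed target in mind.

**Example 1.1.** In [1, Example 4.22], the reasoner presents in turn $i$ a directed cycle through $i+1$ literals, together with inequalities between their arguments. The user rejects it. No rejected graph embeds into a later one, so this continues for ever. The graph rejected in turn $i$ has $\Theta(i^2)$ vertices. ⊣

The remedy in [1] is the *$n$-bounded size constraint*: every non-empty set of feedbacks must mention a graph with at most $n$ vertices. Dialogues then terminate [1, Theorem 4.24]. They also converge to the targets, provided that every target has fewer than $n$ vertices [1, Lemma 4.25 and Theorem 4.27].

This leaves a gap between constant and quadratic bounds. A growing bound restricts the user less and eventually exceeds the size of any target, so we ask how much growth is possible.

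The halting proof in [1] is a counting argument. Let $N(n)$ be the number of isomorphism classes of hypothesis graphs with at most $n$ vertices, and put

$$\varphi(i)=\min\{n \mid N(n)\ge i\}.$$

Counting continues to work when the bound in turn $i$ is $\varphi(i)$. However, the count makes no allowance for the fact that a rejected graph rules out every graph containing it. For ordinary graphs this fact matters greatly: forbidding one subgraph lowers the leading constant in the exponent of the number of graphs [3]. One might therefore expect bounds well above $\varphi$ to suffice. We show that for hypothesis graphs they do not.

**Contributions of This Article.** We assume that every first-order predicate has at least one argument, and that the largest arity $r$ of an edge in a hypothesis graph is at least two. The following hold for all observations and classes of structures that meet these assumptions.

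1. We construct an infinite antichain of hypothesis graphs that has at least $2^{\gamma n^{r-1}}N(n)$ members with $n+2$ vertices, for some $\gamma>0$ and all large $n$ (Theorem 3.10).
2. We locate the halting threshold for dialogues towards finite target sets, where the user must give feedback within the bound whenever possible. The bound $\varphi$ always ensures halting, and $\varphi+2$ never does. We give one setting where $\varphi+1$ ensures halting and one where it does not, so neither constant can be improved.
3. We show that $\varphi(i)=\Theta((\log i)^{1/r})$, and we determine the leading constant when the domains are finite. For the plant-operation example of [1], $\varphi(i)=3(\log_2 i)^{1/3}+O(1)$.

In the setting of Example 1.1, the quadratic growth can thus be lowered to $(1+o(1))\sqrt{\log_2 i}$, and this is optimal (Theorem 4.5 and Example 4.9). Table 1 collects the results on dialogues.

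| Bound in turn $i$ | Halting towards finite target sets | Convergence |
|---|---|---|
| a constant exceeding the target sizes | ✓ [1] | ✓ [1] |
| $\varphi(i)$ | ✓ Theorem 4.5 | ✓ Proposition 4.4 |
| $\varphi(i)+1$ | ✗ in Example 4.9, ✓ in Proposition 4.10 | ✓ Proposition 4.4 |
| $\varphi(i)+2$ | ✗ Theorem 4.7 | ✓ Proposition 4.4 |

*Table 1: Results under the two assumptions above. As in [1], convergence concerns dialogues that terminate, and for simple dialogues it requires a single target.*

**Organisation.** Section 2 discusses earlier work. Section 3 counts hypothesis graphs and constructs the antichain. Section 4 applies these results to dialogues.

## 2. Related Work

The framework and the results for constant bounds are due to Motoura et al. [1]. We know of no earlier work that locates a threshold for growing bounds in these protocols.

Loebl and Matoušek [4] and Weiermann [5] studied slowly growing sequences of trees in which no member embeds into a later one. Weiermann located the threshold through the counting function of trees. Their sequences are always finite, and their threshold concerns the provability of that fact, whereas ours concerns finiteness itself. We borrow from this line of work the idea of slowing a sequence down by using many objects of one size before moving to the next size.

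Dense infinite antichains of sets were constructed by Sudakov, Tomon and Wagner [6] and, essentially optimally, by Balister, Powierski, Scott and Tan [7]. The latter combine a short code with a large, almost unrestricted remainder. Albert, Brignall and Vatter [8] obtained large antichains of permutations by inflating the members of a thin antichain.

Our construction also combines a code with a remainder, but it faces two further difficulties. Vertices have no fixed positions, so an embedding could move the code of a small graph into the remainder of a large one. Moreover, the class of structures is arbitrary, so we cannot add edges at will.

The individual tools are classical. We use the averaging argument of Kővári, Sós and Turán [9], the Harris–Kleitman inequality [10, 11], and the fact that connected regular graphs of a fixed degree form a large antichain (see, e.g., [12]). Lemma 3.4 adapts the usual proof that almost all graphs are asymmetric [13].

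## 3. Hypothesis Graphs and Their Antichains

In this section we first recall the definitions. We then estimate $N(n)$ and construct the antichain. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. Implied constants may depend on the alphabet, the observations and the class of structures.

### 3.1. Hypothesis Graphs and Embeddings

An alphabet in the sense of [1] has finitely many sorts, constants and first-order predicate symbols, and a finite set $\mathcal R$ of second-order predicate symbols. There are no function symbols, and each sort has infinitely many variables. A literal is either a *predicate literal* $\mathtt p(t_1,\dots,t_a)$ or $\neg\mathtt p(t_1,\dots,t_a)$, or an *equality literal* $t_1=t_2$ or $t_1\ne t_2$.

A structure consists of a many-sorted first-order structure and, for each $\mathtt R\in\mathcal R$, a relation on the set $I$ of expressions $\mathtt p(e_1,\dots,e_a)$ and $\neg\mathtt p(e_1,\dots,e_a)$, where the $e_k$ are domain elements. Under an assignment, every predicate literal denotes an element of $I$. We fix a set $O$ of sentences, the observations, and a class $\mathscr C$ of structures with common domains.

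**Definition 3.1** ([1])**.** A *formula graph* $G=(V,(E_{\mathtt R})_{\mathtt R\in\mathcal R})$ consists of a finite set $V$ of literals and, for each $\mathtt R$, a set $E_{\mathtt R}$ of tuples over $V$ whose length is the arity of $\mathtt R$. Its *order* is $|G|=|V|$.

It is a *hypothesis graph* if there are a structure in $\mathscr C$ satisfying $O$ and an assignment under which every vertex is true and $\mathtt R$ holds of every tuple in $E_{\mathtt R}$.

An *embedding* of $G$ into $G'$ is an injective, sort-preserving renaming of variables that takes vertices to vertices and $\mathtt R$-edges to $\mathtt R$-edges. It is an *isomorphism* if it is onto both the vertices and the edges. We write $[G]$ for the isomorphism class of $G$. An *antichain* is a set of graphs none of which embeds into another. ⊣

Two points about equality literals are implicit in [1]. They denote no element of $I$, so they do not occur in the edges of a hypothesis graph. Embeddings act on them by renaming, as [1, Proposition 3.21] requires.

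Throughout the article we assume the following.

- **(A1)** Every first-order predicate symbol has at least one argument.
- **(A2)** Some hypothesis graph has an edge of arity at least two.

We let $r\ge2$ be the largest arity of an edge in a hypothesis graph.

A *copy* of a predicate literal is obtained by putting distinct fresh variables in all its argument places. By (A1), every predicate literal has arbitrarily many distinct copies.

**Lemma 3.2.** *A formula graph obtained from a hypothesis graph $G$ by any combination of the following operations is a hypothesis graph:*

1. *adding copies of predicate literals of $G$;*
2. *adding edges obtained from edges of $G$ by replacing entries with copies of them;*
3. *adding a literal $x=y$, where $x$ and $y$ are the first arguments of two copies of the same literal;*
4. *passing to a subgraph.*

*Proof.* Take a structure and an assignment witnessing that $G$ is a hypothesis graph. Give each fresh variable the value of the term it replaces. Each copy then denotes the same element of $I$ as its original, so all added vertices and edges hold. Deletion only removes requirements. ∎

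### 3.2. The Number of Hypothesis Graphs

A *numbered graph* of order $n$ is a hypothesis graph whose vertices are numbered $1,\dots,n$, taken up to injective renaming of variables. We identify vertices with their numbers. Let $L(n)$ count the numbered graphs of order $n$ that are *equality-free*, that is, contain no equality literal.

Since the alphabet has finitely many symbols, there is an integer $\kappa$ with the following property. For $n\ge2$, a list of at most $n$ literals can be extended by one literal in fewer than $n^\kappa$ ways, up to the names of new variables.

**Lemma 3.3.** *There are $\delta,c>0$ such that the following hold for all large $n$.*

1. $2^{\lfloor n/r\rfloor^r}\le L(n)\le 2^{O(n^r)}$.
2. *At least half of the graphs counted by $L(n)$ have $|E_{\mathtt R}|\ge2\delta n^r$ for some $\mathtt R$ of arity $r$.*
3. $L(n-u)\le 2^{-cun^{r-1}}L(n)$ *for* $0\le u\le n$.

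*Proof.* (1) Take an edge $(l_1,\dots,l_r)$ of a hypothesis graph. Form $r$ disjoint groups with $n$ literals in total, the $k$th consisting of at least $\lfloor n/r\rfloor$ copies of $l_k$. By Lemma 3.2, every subset of the product of the groups is a permitted edge set. For the upper bound, there are at most $n^{\kappa n}$ lists of literals and at most $|\mathcal R|n^r$ possible edges.

(2) Let $H$ be the binary entropy function, and choose $0<\delta<1/4$ with $|\mathcal R|H(2\delta)<r^{-r}/2$. The number of graphs that violate the condition is at most

$$n^{\kappa n}\,2^{O(n^{r-1})}\,2^{|\mathcal R|H(2\delta)n^r}.$$

Since $r\ge2$, this is $o(L(n))$ by (1).

(3) In a graph as in (2), some vertex $w$ is the first entry of at least $2\delta n^{r-1}$ edges of $E_{\mathtt R}$. Add a copy of $w$ as vertex $n+1$. Choose any subset of those edges, and add them again with the copy as first entry. Different graphs and subsets give different results. Hence, for large $n$,

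$$L(n+1)\ge 2^{2\delta n^{r-1}-1}L(n)\ge 2^{\delta n^{r-1}}L(n).$$

For $u\le n/2$ this gives $L(n)\ge2^{\delta u(n/2)^{r-1}}L(n-u)$. The function $L$ is non-decreasing, since an isolated copy can always be added. For $u>n/2$ we may therefore use the estimate for $\lfloor n/2\rfloor\ge u/3$. Thus $c=\delta2^{1-r}/3$ works. ∎

When $r=2$, our construction gains only a factor $2^{\Theta(n)}$, which is much less than $n!$. We therefore need a precise passage from numbered graphs to isomorphism classes.

**Lemma 3.4.** *Suppose that a family of $\eta L(n)$ equality-free numbered graphs of order $n$ is closed under renumbering. Then it contains at most $(\eta+2^{-\Omega(n)})L(n)/n!$ isomorphism classes.*

*Proof.* For a permutation $\pi$ of $[n]$, let $\operatorname{fix}(\pi)$ count the equality-free numbered graphs that $\pi$ fixes. Isomorphism classes are orbits under renumbering. By the orbit-counting lemma, it suffices to prove

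$$\sum_{\pi\ne\mathrm{id}}\operatorname{fix}(\pi)\le2^{-\Omega(n)}L(n).$$

Fix $0<\varepsilon\le1/3$ with $|\mathcal R|r^2\varepsilon\le c/4$. Suppose that $\pi$ moves $s\ge2$ points, and put $u=\lceil\varepsilon s\rceil$. A cycle of length $k\ge2$ contains $\lfloor k/2\rfloor\ge k/3$ points no two of which are consecutive. So there is a set $W$ of $u$ points with $W\cap\pi^{-1}(W)=\emptyset$.

A graph fixed by $\pi$ is determined by:

- its restriction to $[n]\setminus W$;
- the literals numbered by $W$;
- its edges that meet both $W$ and $\pi^{-1}(W)$.

Indeed, if a tuple $e$ avoids $\pi^{-1}(W)$, then $\pi(e)$ avoids $W$, and $e$ is an $\mathtt R$-edge exactly when $\pi(e)$ is.

There are at most $|\mathcal R|r^2u^2n^{r-2}$ possible edges of the third kind. By Lemma 3.3(3) and $u\le\varepsilon n+1$, for large $n$ we have

$$\frac{\operatorname{fix}(\pi)}{L(n)}\le 2^{-cun^{r-1}+\kappa u\log n+|\mathcal R|r^2u^2n^{r-2}}\le 2^{-cun^{r-1}/2}\le2^{-c\varepsilon sn/2}.$$

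At most $n^s$ permutations move exactly $s$ points. Summing over $s\ge2$ proves the claim. ∎

**Proposition 3.5.** *We have $N(n)=(1+o(1))L(n)/n!$. Consequently,*

$$N(n-1)\le2^{-\Omega(n)}N(n),\qquad \log N(n)=\Theta(n^r),\qquad \varphi(i)=\Theta((\log i)^{1/r}).$$

*Proof.* Let $U(n)$ count the isomorphism classes of equality-free hypothesis graphs of order $n$. Clearly $U(n)\ge L(n)/n!$, so Lemma 3.4 gives $U(n)=(1+o(1))L(n)/n!$. In particular, there is a constant $K$ with $U(k)\le KL(k)/k!$ for all $k$.

A graph of order at most $n$ with $n-u$ predicate literals has at most $u$ equality literals. By Lemma 3.3(3),

$$0\le N(n)-U(n)\le\sum_{u=1}^n n^{\kappa u}U(n-u)\le K\frac{L(n)}{n!}\sum_{u\ge1}\left(n^{\kappa+1}2^{-cn}\right)^u.$$

The last sum tends to zero. The consequences follow from Lemma 3.3(1) and (3). ∎

For finite domains, the leading constant can be read off the structures. Consider a structure in $\mathscr C$ that satisfies $O$, and let $I^+$ be the set of its true expressions in $I$. For a probability vector $x$ on $I^+$, put

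$$\Lambda(x)=\sum_{\mathtt R\text{ of arity }r}\ \ \sum_{\substack{l_1,\dots,l_r\in I^+\\ \mathtt R(l_1,\dots,l_r)\text{ holds}}}x_{l_1}\cdots x_{l_r}.$$

Let $\lambda$ be the maximum of $\Lambda(x)$ over all such structures and vectors. It is positive by the definition of $r$.

**Proposition 3.6.** *If all domains are finite, then*

$$\varphi(i)=\left(\frac{\log i}{\lambda}\right)^{1/r}+\begin{cases}O(\log\log i)&(r=2),\\ O(1)&(r\ge3).\end{cases}$$

*Proof.* A witnessing structure and assignment for an equality-free numbered graph give a map $f:[n]\to I^+$. If the fibres of $f$ have sizes $nx_l$, then exactly $\Lambda(x)n^r$ possible edges of arity $r$ hold under $f$. There are finitely many structures, $2^{O(n)}$ maps, at most $n^{\kappa n}$ lists of literals and $O(n^{r-1})$ possible edges of smaller arity. Hence

$$\log L(n)\le\lambda n^r+O(n^{r-1}+n\log n).$$

Conversely, take a maximising structure and vector $x$, and choose $f$ with fibre sizes within $1$ of $nx_l$. Give vertex $k$ the sign and predicate of $f(k)$, with fresh variables. Then $\lambda n^r-O(n^{r-1})$ possible edges hold, and every subset of them gives a hypothesis graph.

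By Proposition 3.5, $\log N(n)=\lambda n^r+O(n^{r-1}+n\log n)$. Inverting gives the statement. ∎

**Example 3.7.** Consider the plant of [1, Examples 3.5, 3.8 and 3.13], with its two components and two states. The only ternary symbol is $\mathtt{Action}$. It can hold of exactly one triple, whose three entries are distinct. Thus $r=3$ and $\lambda=1/27$, so $\varphi(i)=3(\log i)^{1/3}+O(1)$. ⊣

### 3.3. A Dense Infinite Antichain

We shall write a short code for $n$ into graphs of order $n$, in such a way that every embedding must take code to code. The codes are the following graphs.

**Lemma 3.8.** *There are bipartite graphs $Q_1,Q_2,\dots$, none isomorphic to a subgraph of another, such that $Q_n$ has $s_n=o(\log n)$ vertices on each side.*

*Proof.* List the connected 3-regular bipartite graphs, one from each isomorphism class, by increasing order. A non-empty 3-regular subgraph of a connected 3-regular graph is the whole graph, so no member contains another.

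For $s\ge3$, fix a Hamilton cycle of $K_{s,s}$. The remaining edges form an $(s-2)$-regular bipartite graph. By a theorem of M. Hall [14], a $d$-regular bipartite graph with $d\ge1$ has at least $d!$ perfect matchings. Adding any one of these matchings to the cycle gives a graph in our list.

A 3-regular graph on $2s$ vertices has at most $2s\cdot3^{2s}$ traversals of Hamilton cycles, and the graph with its traversal determines the matching. So the list has at least $(s-2)!/(2s\cdot9^s)=2^{\Omega(s\log s)}$ members of order $2s$. Hence $s_n=o(\log n)$. ∎

For a symbol $\mathtt R$ of arity $r$, we regard $E_{\mathtt R}$ as a bipartite graph. Its *heads* are the vertices and its *tails* are the $(r-1)$-tuples of vertices. A head $z$ is *adjacent* to a tail $\beta$ if $(z,\beta)\in E_{\mathtt R}$. Heads and tails are treated as different objects even when $r=2$. A graph of order $n$ has $m=n^{r-1}\ge n$ tails.

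Fix an integer $j\ge2$, independent of $n$, such that

$$\left(1-(j+1)2^{-j}\right)^2\ge2^{-\delta/2}.\tag{1}$$

A *site* consists of a symbol $\mathtt R$ of arity $r$, a head $w$, lists $Z,X$ of heads and lists $B,Y$ of tails. All these heads are distinct, all these tails are distinct, and

$$|Z|=|B|=j,\qquad |X|=|Y|=s_n.$$

The code will lie between $X$ and $Y$. The remaining parts of the site serve to locate it.

**Lemma 3.9.** *For every large $n$ there is a site for which at least $2^{-\delta m/2-o(n)}L(n)$ equality-free numbered graphs of order $n$ satisfy:*

- **(S1)** *every head in $\{w\}\cup Z\cup X$ is adjacent to every tail in $B\cup Y$;*
- **(S2)** *$w$ has at least $\delta m$ neighbours;*
- **(S3)** *every head outside $\{w\}\cup Z\cup X$ has at most $j-2$ neighbours in $B$;*
- **(S4)** *every tail outside $B\cup Y$ has at most $j-1$ neighbours in $Z$.*

*Proof.* Put $\ell=1+j+s_n=o(\log n)$, and consider a graph with $|E_{\mathtt R}|\ge2\delta nm$. At least $\delta n$ of its heads have at least $\delta m$ neighbours. Choose $\ell$ distinct tails uniformly at random. Each of those heads is adjacent to all the chosen tails with probability at least $(\delta/2)^\ell$. Since

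$$\delta n(\delta/2)^\ell=n^{1-o(1)}\ge\ell,$$

some choice has $\ell$ such heads as common neighbours. Thus the graph satisfies (S1) and (S2) for some site.

There are at most $|\mathcal R|(nm)^\ell=2^{o(n)}$ sites. By Lemma 3.3(2), we can fix one for which the family $\mathcal D$ of equality-free graphs satisfying (S1) and (S2) has at least $2^{-o(n)}L(n)$ members.

Conditions (S3) and (S4) concern only the following set of possible $\mathtt R$-edges:

$$P=\Big(\big([n]\setminus(\{w\}\cup Z\cup X)\big)\times B\Big)\ \cup\ \Big(Z\times\big([n]^{r-1}\setminus(B\cup Y)\big)\Big).$$

Let $\mathcal K$ be the family of subsets of $P$ that satisfy them. It is closed under taking subsets. The requirements for different heads in (S3) and different tails in (S4) concern disjoint parts of $P$. Therefore, by (1),

$$\frac{|\mathcal K|}{2^{|P|}}\ge\left(1-(j+1)2^{-j}\right)^n\left(1-2^{-j}\right)^m\ge2^{-\delta m/2}.$$

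Partition $\mathcal D$ according to the list of literals and the edges outside $P$. Deleting edges in $P$ preserves (S1), (S2) and being a hypothesis graph. So each part, viewed as a family of subsets of $P$, is closed under taking subsets.

The Harris–Kleitman inequality [10, 11] states that two families $\mathcal E,\mathcal K\subseteq2^P$ closed under taking subsets satisfy $|\mathcal E\cap\mathcal K|\ge|\mathcal E||\mathcal K|/2^{|P|}$. Applying it to each part shows that at least $2^{-\delta m/2}|\mathcal D|$ members of $\mathcal D$ satisfy (S3) and (S4). ∎

We now split $w$ into two vertices. This marks the site, and the number of possible splits more than repays the loss in Lemma 3.9.

**Theorem 3.10.** *Assume (A1) and (A2). There are $\gamma>0$, an integer $n_0$ and sets $\mathcal A_n$ $(n\ge n_0)$ of hypothesis graphs of order $n+2$ such that:*

1. $|\mathcal A_n|\ge2^{\gamma n^{r-1}}N(n)$;
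2. *$\bigcup_{n\ge n_0}\mathcal A_n$ is an antichain;*
3. *every member has exactly one equality literal, of the form $x=y$ with distinct variables $x,y$.*

*Proof. Construction.* Let $n$ be large and take the site given by Lemma 3.9. Fix a tail $\beta_0\in B$ and a placement of $Q_n$ with sides $X$ and $Y$.

Let $G$ be an equality-free numbered graph satisfying (S1)–(S4), and let $S$ be any set of neighbours of $w$ outside $B$. Define $G_S$ as follows.

- Replace the literal $w$ by a copy, in the vertex set and in all edges. We continue to call this vertex $w$.
- Add a second copy $v$ as vertex $n+1$. Add $x=y$ as vertex $n+2$, where $x$ and $y$ are the first arguments of $w$ and $v$.
- Add the $\mathtt R$-edges $(v,\beta)$ for $\beta\in B\cup S$. Delete the $\mathtt R$-edges $(w,\beta)$ for $\beta\in S$.
- Delete the $\mathtt R$-edges between $X$ and $\beta_0$, and those between $X$ and $Y$ that do not belong to $Q_n$.

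By Lemma 3.2, $G_S$ is a hypothesis graph. The construction and (S1), (S3), (S4) give the following facts about it.

(a) The common neighbours of $v$ and $w$ are exactly the tails in $B$.

(b) The heads outside $\{v,w\}$ adjacent to all of $B$ are exactly those in $Z$.

(c) The heads outside $\{v,w\}\cup Z$ with at least $j-1$ neighbours in $B$ are exactly those in $X$.

(d) The tails outside $B$ adjacent to all of $Z$ are exactly those in $Y$.

(e) The edges between $X$ and $Y$ form $Q_n$.

Keep only those numbered graphs $G_S$ whose total number of edges takes one most frequent value. Let $\mathcal A_n$ contain one representative of each of their isomorphism classes. Claim 3 is immediate.

*Counting.* By (S2), each $G$ admits at least $2^{\delta m-j}$ sets $S$. From the numbered graph $G_S$ we recover $S$ as the set of neighbours of $v$ outside $B$. Using (S1), we then recover all the edges of $G$. Only the original literal at $w$ is lost, and there are fewer than $n^\kappa$ possibilities for it.

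Fixing the number of edges loses a factor $O(n^r)$. Passing to isomorphism classes loses a factor of at most $(n+2)!$. Hence

$$|\mathcal A_n|\ge\frac{2^{-\delta m/2-o(n)}L(n)\cdot2^{\delta m-j}}{n^\kappa\cdot O(n^r)\cdot(n+2)!}=2^{\delta m/2-o(n)}\frac{L(n)}{n!}.$$

By Proposition 3.5, Claim 1 holds with $\gamma=\delta/4$.

*Incomparability.* Let $h$ embed $A\in\mathcal A_n$ into $A'\in\mathcal A_{n'}$. We mark the objects belonging to $A'$ with primes.

The literal $x=y$ must go to $x'=y'$. The only predicate literals containing $x'$ and $y'$ are $w'$ and $v'$, respectively. Hence $h(w)=w'$ and $h(v)=v'$. Since $v$ lies in an $\mathtt R$-edge and $v'$ lies only in $\mathtt R'$-edges, we have $\mathtt R=\mathtt R'$.

The map $h$ is injective on heads and, acting entrywise, on tails. It also preserves adjacency. By (a), $h(B)\subseteq B'$, and equality holds because both sets have $j$ members. By (b), the same argument gives $h(Z)=Z'$. Injectivity, together with (c) and (d), now gives

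$$h(X)\subseteq X',\qquad h(Y)\subseteq Y'.$$

By (e), $Q_n$ is isomorphic to a subgraph of $Q_{n'}$, so $n=n'$. Then $A$ and $A'$ have equally many vertices and equally many edges. Thus $h$ is an isomorphism and $A=A'$, which proves Claim 2. ∎

## 4. User-Feedback Dialogue Protocols with Growing Bounds

We now return to dialogues. Section 4.1 extends the size constraint to growing bounds and checks that convergence is retained. Sections 4.2 and 4.3 treat the bounds $\varphi$ and $\varphi+2$. Section 4.4 treats the bound between them.

### 4.1. Generic Results on Growing Bounds

The *properties* of a hypothesis graph $G$ are the classes $[F]$ such that $F$ embeds into $G$. By Lemma 3.2, the properties that occur are exactly the classes of hypothesis graphs. So there are $N(n)$ properties of order at most $n$.

A *feedback* is a property labelled $pos$, $neg$ or $neutral$. A graph satisfies a positive feedback if it has the property, and a negative one if it lacks the property. A neutral feedback imposes no condition.

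**Definition 4.1** ([1])**.** Consider a finite or infinite alternating sequence $\mathcal G_1,\mathcal F_1,\mathcal G_2,\mathcal F_2,\dots$ of sets of hypothesis graphs and sets of feedbacks. In turn $i$, call a graph *consistent* if it satisfies all earlier feedbacks. Call a property *new* if no earlier feedback concerns it, and *available* if it is new and is a property of some member of $\mathcal G_i$.

Both types of dialogue require the following in each turn.

1. $\mathcal G_i$ consists of consistent graphs, and it is non-empty if a consistent graph exists.
2. $\mathcal F_i$ concerns only available properties. It is non-empty if some property is available, and it ends the sequence if it is empty.

In a *basic dialogue*, moreover, some property is available whenever some consistent graph has a new property. The sequence ends with $\mathcal G_i$ if no property is available.

In a *simple dialogue*, no feedback is neutral and the members of $\mathcal G_i$ are pairwise non-isomorphic. There are at least two of them whenever two non-isomorphic consistent graphs exist. The sequence ends with $\mathcal G_i$ if $|\mathcal G_i|\le1$.

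A dialogue is *towards* a non-empty set $\mathcal T$ of hypothesis graphs if each feedback is positive when all members of $\mathcal T$ have its property, negative when none does, and neutral otherwise. ⊣

Every simple dialogue is basic [1, Proposition 4.30]. We therefore prove halting for basic dialogues and give simple dialogues as counterexamples, so that each result applies to both types.

**Definition 4.2.** Let $b$ map the positive integers to the non-negative integers. A dialogue is *$b$-bounded* if each of its sets $\mathcal F_i$ contains a feedback on a property of order at most $b(i)$ whenever such a property is available.

A *schedule* is a non-decreasing, unbounded function $b$ of this kind. It is *safe* if every $b$-bounded basic dialogue towards a finite target set is finite. ⊣

The clause about availability prevents the user from being stuck in early turns, when $b(i)$ may be smaller than the target. The next lemma, whose argument comes from [1, Lemma 4.25], shows that the clause makes no difference afterwards.

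**Lemma 4.3.** *Consider a dialogue towards targets that all have order less than $k$. If some property is available in a turn, then so is one of order at most $k$.*

*Proof.* Let $[F]$ be an available property of $G\in\mathcal G_i$ with $|F|>k$. Take a subgraph $F'$ of $F$ of order $k$. It embeds into no target, so any earlier feedback on $[F']$ would have been negative. This would contradict the consistency of $G$. Hence $[F']$ is available. ∎

In particular, for such targets and the constant function $b=k$, being $b$-bounded is exactly the $k$-bounded size constraint of [1].

Call a finite dialogue *maximal* in a protocol if it has no proper extension in that protocol. By [1, Theorem 4.12], a maximal basic dialogue towards $\mathcal T$ *converges*. This means that it ends with a non-empty set of graphs, each of which has every property common to all targets and no property that all targets lack. The same holds for simple dialogues towards a single target [1, Theorem 4.35].

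**Proposition 4.4.** *For every $b$, a finite dialogue that is maximal among the $b$-bounded basic dialogues towards $\mathcal T$ converges. The same holds for simple dialogues if $\mathcal T$ is a singleton.*

*Proof.* The constraint does not restrict the sets $\mathcal G_i$. Suppose that the unconstrained protocol allows a set $\mathcal F_i$ to be appended. If no property is available, the constraint is vacuous. Otherwise the user may append just the truthful feedback on an available property of least order. This meets the constraint, and the feedback is not neutral if there is only one target.

So the dialogue is maximal in the unconstrained protocol too, and the cited theorems apply. ∎

### 4.2. Schedules That Ensure Halting

The positive result extends the counting argument of [1].

**Theorem 4.5.** *A schedule $b$ is safe if $b(N(n))\le n$ for infinitely many $n$. In particular, $\varphi$ is safe.*

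*Proof.* Suppose that an infinite $b$-bounded basic dialogue is towards a finite set $\mathcal T$. Choose $k$ exceeding all target orders, and $i_0$ such that $b(i)\ge k$ for $i>i_0$. Every $\mathcal F_i$ is non-empty. By Lemma 4.3, for $i>i_0$ it contains a feedback on a property $g_i$ of order at most $b(i)$. These properties are distinct.

If $b(N(n))\le n$, then every $g_i$ with $i_0<i\le N(n)$ has order at most $n$. So at most $i_0$ properties of order at most $n$ never receive feedback. This holds for arbitrarily large $n$, and hence at most $i_0$ properties in total never receive feedback.

Choose $k'\ge k$ exceeding their orders. By some turn, all the finitely many properties of order $k'$ have received feedback, which is necessarily negative. From then on, every consistent graph has order less than $k'$. Only finitely many properties can become available, a contradiction.

Finally, $\varphi(N(n))\le n$ by definition. ∎

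### 4.3. Schedules That Do Not Ensure Halting

We first turn an antichain into a dialogue.

**Lemma 4.6.** *Let $b$ be a schedule, and let $A_i$ $(i>i_0)$ be distinct members of an antichain of hypothesis graphs. Suppose that $|A_i|\le b(i)$ and that no $A_i$ contains a literal $z=z$ with $z$ a variable. Then there is an infinite $b$-bounded simple dialogue towards a single target.*

*Proof.* Let $T_k$ be the edgeless graph with vertices $z_1=z_1,\dots,z_k=z_k$, where the variables are distinct and have one fixed sort. These literals are always true. So $T_k$ is a hypothesis graph, and so is the union $A_i\sqcup T_k$ taken with disjoint variables. Let the target be $T=T_{i_0}$, and put

$$\begin{array}{lll}\mathcal G_i=\{T,\ T_{i_0+1}\},&\mathcal F_i=\{([T_{i-1}],pos)\}&(i\le i_0),\\[2pt] \mathcal G_i=\{T,\ A_i\sqcup T\},&\mathcal F_i=\{([A_i],neg)\}&(i>i_0).\end{array}$$

All presented graphs contain $T$, so they satisfy the positive feedbacks. An injective renaming cannot take a literal of $A_i$ to a literal of $T$. Hence $A_i$, which is non-empty, embeds neither into $T$ nor into $A_{i'}\sqcup T$ for $i'\ne i$. Thus the negative feedbacks are truthful and all presented graphs are consistent.

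Each turn presents two non-isomorphic graphs and gives feedback on an available property. So this is a simple dialogue towards $T$. For $i\le i_0$, the chosen property has the least order among the available ones. For $i>i_0$, it has order at most $b(i)$. The dialogue is therefore $b$-bounded. ∎

**Theorem 4.7.** *Assume (A1) and (A2).*

1. *If a schedule satisfies $b(i)\ge\varphi(i)+2$ for all large $i$, then there is an infinite $b$-bounded simple dialogue towards a single target. In particular, $b$ is not safe.*
2. *For every finite target set $\mathcal T$ and every sufficiently large $k$, there is an infinite simple dialogue towards $\mathcal T$ in which each $\mathcal F_i$ consists of one feedback of order $\max\{k,\varphi(i)\}+2$.*

*Proof.* (1) At most $N(n)$ indices satisfy $\varphi(i)=n$. By Theorem 3.10, we can choose distinct graphs $A_i\in\mathcal A_{\varphi(i)}$ for all large $i$. Now apply Lemma 4.6.

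(2) Let $k$ be at least $n_0$ and at least every target order. At most $N(n)$ indices satisfy $\max\{k,\varphi(i)\}=n$. So we can choose distinct $A_i\in\mathcal A_{\max\{k,\varphi(i)\}}$ for all $i\ge1$. Fix $T\in\mathcal T$, and put

$$\mathcal G_i=\{T,A_i\},\qquad \mathcal F_i=\{([A_i],neg)\}.$$

Each $A_i$ is too large to embed into a target, and it embeds into no other $A_{i'}$. This is therefore an infinite simple dialogue towards $\mathcal T$. ∎

Part 2 shows that the failure does not depend on a special target or on the availability clause. The dialogue there meets its bound in every turn.

**Corollary 4.8.** *Assume (A1) and (A2).*

1. *For a schedule $b$, all the schedules $b+d$ $(d=0,1,2,\dots)$ are safe if and only if $\varphi-b$ is unbounded above.*
2. *If all domains are finite, the schedule $\lfloor a(\log i)^{1/r}\rfloor$ is safe for $0<a<\lambda^{-1/r}$ and is not safe for $a>\lambda^{-1/r}$.*

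*Proof.* (1) If $\varphi-b$ is bounded above, then some $b+d$ is at least $\varphi+2$, and Theorem 4.7 applies.

Otherwise, fix $d$. For infinitely many $i$, the number $n=\varphi(i)-1$ satisfies $b(i)+d\le n$. Since $N(n)<i$, we get $b(N(n))+d\le n$. These values of $n$ are unbounded, so Theorem 4.5 applies.

(2) Combine Proposition 3.6 with (1) and Theorem 4.7. ∎

### 4.4. Ablation Studies: the Schedule between $\varphi$ and $\varphi+2$

Theorem 3.10 spends two extra vertices, one on a copy and one on an equality literal. We now show that one extra vertex is enough in some settings but not in all.

**Example 4.9.** Take the setting of Example 1.1. It has one sort, a constant $\mathtt 0$, a unary predicate $\mathtt p$ and a binary symbol $\mathtt R$. The class $\mathscr C$ consists of all structures on the non-negative integers in which $\mathtt 0$ denotes $0$ and $\mathtt p$ is true everywhere. The observation is $\mathtt p(\mathtt 0)$.

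An equality-free hypothesis graph has vertices of the form $\mathtt p(x)$, possibly the vertex $\mathtt p(\mathtt 0)$, and an arbitrary edge set. Thus $L(n)=(n+1)2^{n^2}$, and Proposition 3.5 gives $\varphi(i)=(1+o(1))\sqrt{\log i}$.

For large $n$, consider the graphs on $\mathtt p(x_1),\dots,\mathtt p(x_{n+1})$ in which:

- exactly the first $2s_n$ vertices carry loops;
- the other edges among these $2s_n$ vertices are those of $Q_n$, in both directions.

At least $n^2+n-4s_n^2$ ordered pairs remain unrestricted. Keep the graphs with one most frequent number of edges, and choose one from each isomorphism class. The number chosen is at least

$$\frac{2^{n^2+n-4s_n^2}}{((n+1)^2+1)\,(n+1)!}=2^{n-o(n)}N(n).$$

An embedding takes looped vertices to looped vertices. By Lemma 3.8, it can therefore relate only graphs with the same $n$, and it is then an isomorphism. So the chosen graphs form an antichain with at least $N(n)$ members of order $n+1$ for every large $n$. Applying Lemma 4.6 as before, we find that $\varphi+1$ is not safe. ⊣

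For the opposite behaviour, take two sorts with one-element domains $\{e\}$ and $\{e'\}$, and no constants. Take a unary predicate $\mathtt p$ on the first sort, a unary predicate $\mathtt q$ on the second, and a binary symbol $\mathtt R$. Let $O=\emptyset$. Let $\mathscr C$ consist of the single structure in which $\mathtt p(e)$ and $\mathtt q(e')$ are true and $\mathtt R$ holds only of $(\mathtt p(e),\mathtt q(e'))$.

We call this the *bipartite setting*. It satisfies (A1) and (A2). Its hypothesis graphs are the bipartite graphs with edges from literals $\mathtt p(x)$ to literals $\mathtt q(y)$, together with any finite set of unnegated equality literals.

**Proposition 4.10.** *In the bipartite setting, $\varphi+1$ is safe.*

*Proof.* Suppose that an infinite $(\varphi+1)$-bounded basic dialogue is towards a finite target set. By Lemma 4.3, there is $i_0$ such that each turn $i>i_0$ gives feedback on some $[F_i]$ with $|F_i|\le\varphi(i)+1$. The targets have finitely many properties, so by increasing $i_0$ we may assume that all these feedbacks are negative. Then no $F_i$ embeds into a later $F_{i'}$.

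At least $N(n)-i_0$ of the pairwise non-isomorphic graphs $F_i$ have order at most $n+1$. We obtain a contradiction by showing that only $o(N(n))$ of them can.

Consider a graph with at most one equality literal. Its *anchors* are the predicate literals that share a variable with the equality literal. There are at most two anchors, and they lie on the same side. Its *shape* is the isomorphism class of the subgraph formed by the equality literal and the anchors. A graph without an equality literal has no anchors and has the empty shape.

There are finitely many shapes. For each shape occurring among the $F_i$, take the first $F_i$ of that shape, and let $t\ge2$ bound the orders of these first graphs.

No later $F_i$ of the same shape has a $K_{t,t}$ containing all its anchors. Otherwise the first graph would embed into it: match the equality literals and the anchors, and send the remaining vertices to distinct non-anchor vertices of the $K_{t,t}$ on the appropriate sides.

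Apart from the finitely many first graphs, the $F_i$ of order at most $n+1$ fall into three cases.

*Case 1: there are at most $n-1$ predicate literals.* Such a graph arises from a graph of order at most $n-1$ by adding at most two equality literals. By Proposition 3.5, the number of classes is at most $n^{2\kappa}N(n-1)=o(N(n))$.

*Case 2: there is no equality literal.* The graph contains no $K_{t,t}$. By the Kővári–Sós–Turán theorem [9], it has $O(n^{2-1/t})$ edges. The number of classes is therefore $2^{o(n^2)}=o(N(n))$.

*Case 3: there are $n$ predicate literals and one equality literal.* Call an equality-free graph *deficient* if some set of at most two vertices on one side is contained in no $K_{t,t}$. Deleting the equality literal leaves a deficient graph of order $n$.

We claim that only a $2^{-\Omega(n)}$ fraction of the $L(n)$ numbered graphs are deficient. Those having a side with fewer than $n/3$ vertices number at most $2^{n+2n^2/9}$, whereas $L(n)\ge2^{\lfloor n/2\rfloor^2}$.

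For any other division into sides, choose the edges uniformly at random. Fix a set of at most two vertices on one side, and extend it to $t$ vertices on that side. Each vertex on the opposite side is adjacent to all $t$ of them with probability $2^{-t}$, independently. The probability of fewer than $t$ common neighbours is therefore $2^{-\Omega(n)}$. A union bound over the $O(n^2)$ sets proves the claim.

By Lemma 3.4 and Proposition 3.5, there are at most $2^{-\Omega(n)}N(n)$ classes of deficient graphs of order $n$. Restoring the equality literal multiplies this by at most $n^\kappa$, which leaves $o(N(n))$. ∎

**Remark 4.11.** The equality literal in Theorem 3.10 cannot be avoided in general, even at the price of more extra vertices. In the bipartite setting, one member of an infinite equality-free antichain embeds into some $K_{t,t}$, so all the others are $K_{t,t}$-free. By Case 2 above, such an antichain has only $2^{o(n^2)}$ members of order $n+d$, for every fixed $d$. ⊣

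## 5. Conclusion and Future Work

**Conclusion.** Under (A1) and (A2), we have located the threshold for growing size bounds in dialogues towards finite target sets. The counting argument of [1] extends to the bound $\varphi(i)$. No choice of observations or structures allows the bound $\varphi(i)+2$, and the bound $\varphi(i)+1$ works in some settings and fails in others. Like the halting property in [1], these statements range over all permitted moves of both participants. A particular reasoner may terminate under weaker constraints.

**Future Work.** We leave two questions open.

1. We have not characterised the settings in which $\varphi+1$ is safe. For finite domains, one may ask whether this can be decided from the structures.
2. If (A2) fails, then $\log N(n)=O(n\log n)$ and our construction does not apply. We do not know whether the threshold still lies within an additive constant of $\varphi$.

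## References

[1] S. Motoura, A. Hoshino, I. Hosomi, K. Sadamasa, A logical formalisation of a hypothesis in weighted abduction: towards user-feedback dialogues, arXiv:2502.09989 (2025).

[2] J. R. Hobbs, M. E. Stickel, D. E. Appelt, P. Martin, Interpretation as abduction, Artificial Intelligence 63 (1993) 69–142.

[3] P. Erdős, P. Frankl, V. Rödl, The asymptotic number of graphs not containing a fixed subgraph and a problem for hypergraphs having no exponent, Graphs and Combinatorics 2 (1986) 113–121.

[4] M. Loebl, J. Matoušek, On undecidability of the weakened Kruskal theorem, in: Logic and Combinatorics, Contemporary Mathematics 65, American Mathematical Society, 1987, pp. 275–280.

[5] A. Weiermann, An application of graphical enumeration to PA, Journal of Symbolic Logic 68 (2003) 5–16.

[6] B. Sudakov, I. Tomon, A. Z. Wagner, Infinite Sperner's theorem, Journal of Combinatorial Theory, Series A 187 (2022) 105558.

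[7] P. Balister, E. Powierski, A. Scott, J. Tan, A note on infinite antichain density, arXiv:2102.00246 (2021).

[8] M. H. Albert, R. Brignall, V. Vatter, Large infinite antichains of permutations, arXiv:1212.3346 (2012).

[9] T. Kővári, V. T. Sós, P. Turán, On a problem of K. Zarankiewicz, Colloquium Mathematicum 3 (1954) 50–57.

[10] T. E. Harris, A lower bound for the critical probability in a certain percolation process, Proceedings of the Cambridge Philosophical Society 56 (1960) 13–20.

[11] D. J. Kleitman, Families of non-disjoint subsets, Journal of Combinatorial Theory 1 (1966) 153–155.

[12] V. Sivaraman, Some problems on induced subgraphs, arXiv:1612.09349 (2016).

[13] P. Erdős, A. Rényi, Asymmetric graphs, Acta Mathematica Academiae Scientiarum Hungaricae 14 (1963) 295–315.

[14] M. Hall, Jr., Distinct representatives of subsets, Bulletin of the American Mathematical Society 54 (1948) 922–926.
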